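\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathrm{B}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\Riid}{\mathrm{R}^{\mathrm{iid}}}
\newcommand{\Rgen}{\mathrm{R}^{\mathrm{gen}}}
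\newcommand{\Sdim}{\mathrm{S}}
\newcommand{\Kdim}{\mathrm{K}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\VC}{VC}

\title{Smoothed Online Classification with Bandit Feedback is\\ at Most Quadratically Harder than the IID Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smoothed online classification in which the label space is arbitrary and the learner is told only whether its prediction was correct. For every hypothesis class and every base measure, we characterize learnability by a VC-type dimension that is measured on iid samples. The resulting condition is a weakening of the empirical metric entropy condition of \citet{raman2024smoothed}, and the two coincide for finite label spaces. The characterization is quantitative. If $t\ge 1/\eps$ rounds suffice for average regret $\eps$ under every known $\sigma$-smooth iid distribution, then $t^2\ln^4(e/(\eps\sigma))$ rounds suffice for average regret $O(\eps)$ against every $\sigma$-smooth adversary. This holds for adaptive adversaries and arbitrary bounded losses, and hence for contextual bandits with infinitely many actions. Finally, we construct a class showing that the exponent $2$ is optimal.
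\end{abstract}

\section{Introduction}

In online classification, a learner receives instances from $\Xcal$ one at a time and predicts their labels in $\Ycal$. Two kinds of feedback are common. With \emph{full information}, the learner sees the true label after each prediction. With \emph{bandit feedback}, it sees only whether the prediction was right. In the worst case, bandit learnability of a class $\Hcal\subseteq\Ycal^{\Xcal}$ is characterized by the bandit Littlestone dimension \citep{daniely2015,raman2024bandit}. This is a severe requirement. It excludes thresholds, and it forces a uniform bound on the number of labels that $\Hcal$ can assign to a single instance. The second restriction persists in the distribution-free PAC model with bandit feedback \citep{hanneke2026}.

Smoothed analysis offers a way around worst-case barriers \citep{rakhlin2011}. The learner knows a base measure $\mu$, and each instance must be drawn from a distribution whose density with respect to $\mu$ is at most $1/\sigma$. With full information and two labels, every VC class is then learnable, and the regret depends only logarithmically on $1/\sigma$ \citep{haghtalab2018,haghtalab2024}. \citet{block2022} extended this theory to real-valued classes and to contextual bandits with finitely many actions.

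\citet{raman2024smoothed} showed that unbounded label spaces behave differently: a PAC learnable class need not be smoothed online learnable. They stressed that learnability depends on the pair $(\Hcal,\mu)$, and asked for a complexity measure of the pair that characterizes it. They also proved that uniformly bounded empirical metric entropy (UBEME) is sufficient. It is not necessary, because the constant functions $\Xcal\to\mathbb N$ have infinite entropy and are learned from one example. That counterexample relies on a single label carrying unboundedly many bits, which cannot happen under bandit feedback.

In this work, we answer their question for bandit feedback and arbitrary $\Ycal$. Call a tuple of instances \emph{shattered} if the labels can be split into two groups at each instance so that $\Hcal$ realizes every binary pattern. The \emph{smoothed shattering dimension} $\Sdim_\delta(\Hcal,\mu)$ is the largest $k$ such that, under some $\delta$-smooth distribution, more than half of an iid sample of size $k$ can be shattered on average.

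\begin{theorem*}\emph{(Informal)}
$\Hcal$ is smoothed online learnable under $\mu$ with bandit feedback if and only if $\Sdim_\delta(\Hcal,\mu)<\infty$ for every $\delta>0$. This holds if and only if the empirical covering numbers of $\Hcal$ are asymptotically bounded in probability. For finite $\Ycal$, it is equivalent to UBEME.
\end{theorem*}

Our main result is a finite-horizon form of this statement. It uses one more parameter, the \emph{menu number} $\Kdim_{\eps,\sigma}$, which counts the labels that must be tried at a typical instance. Up to logarithmic factors and a constant rescaling of $\eps$, the number of rounds needed for average regret $\eps$ lies between the sum and the product of $\Sdim_{\eps\sigma}/\eps$ and $\Kdim_{\eps,\sigma}/\eps$ (Theorem \ref{thm:main}). The lower bound uses only iid instances, so we can compare the smoothed problem with the iid problem class by class.

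\begin{theorem*}\emph{(Informal)}
Suppose that $t\ge1/\eps$ rounds suffice for average regret $\eps$ whenever the instances are iid from a known $\sigma$-smooth distribution. Then $t^2\ln^4(e/(\eps\sigma))$ rounds suffice for average regret $O(\eps)$ against every $\sigma$-smooth adversary, even one that is adaptive and uses arbitrary losses in $[0,1]$. The exponent $2$ cannot be lowered.
\end{theorem*}

The same $\sigma$ appears on both sides, and no distribution-free dimension is assumed to be finite. For a fixed finite label space and fixed $\eps$, the bound improves to $t\cdot\mathrm{polylog}(1/\sigma)$. We are not aware of an earlier comparison of this kind even for two labels, where bandit feedback and full information agree. For two labels, our qualitative condition is the classical Glivenko--Cantelli criterion \citep{vapnik1971,steele1978}. Binary learnability under general distributional constraints was characterized by \citet{blanchard2025} through sequential dimensions, and \citet{blanchard2026} identified the constraints under which every VC class is learnable.

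The proof has two new ingredients. The first is a transfer lemma for hereditary properties (Lemma \ref{lem:transfer}). If short iid samples from every $\delta$-smooth distribution are far from having the property, then in a long sample from $\mu$, a subsample with the property occupies only an $O(\delta)$ fraction on average. The statement resembles the container lemmas used in property testing \citep{blais2024}. Its proof uses the known technique of conditioning to remove correlations \citep{raghavendra2012,austin2020}, which \citet{blanc2025} applied to adaptive data corruption. With the packing argument of \citet{haussler1995}, the lemma yields one small cover of $\Hcal$ that is accurate on every smoothed stream.

The second ingredient reduces the labels suggested by this cover to a short menu. Menus are a standard device in multiclass learning \citep{brukhim2022}, and they have been built by multiplicative weights from observed labels \citep[see, e.g.,][]{livni2026}. A bandit learner does not observe the labels. Our rule uses the instances alone and increases the weight of hypotheses that earlier menus left out.

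\section{Preliminaries}

Let $\Xcal$ and $\Ycal$ be standard Borel spaces and let $\mu$ be a probability measure on $\Xcal$. The class $\Hcal=\{h_\theta\}$ is nonempty and indexed by a standard Borel space, with $(\theta,x)\mapsto h_\theta(x)$ Borel. This makes the suprema below universally measurable. The parameters $\eps,\delta,\sigma$ lie in $(0,1]$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $[n]=\{1,\dots,n\}$ and $x_{1:n}=(x_1,\dots,x_n)$.

\subsection{Smoothed Online Learning with Bandit Feedback}

Let $\Ball(\mu,\sigma)$ be the set of probability measures $\nu\le\mu/\sigma$. Any measure $\rho\le\mu/\sigma$ of total mass at most one can be \emph{completed} to a member of $\Ball(\mu,\sigma)$ by adding a suitable multiple of $\mu/\sigma-\rho$.

In round $t\in[T]$, a randomized learner $\Acal$ sees $x_t$, predicts $\hat y_t\in\Ycal$, and observes only its loss $\ind\{\hat y_t\ne y_t\}$. Following \citet{wu2023} and \citet{raman2024smoothed}, we let the labels depend on the whole sample:
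\[
\Reg^{\mu,\sigma}_{\Acal}(T,\Hcal):=\sup_{\nu_1,\dots,\nu_T\in\Ball(\mu,\sigma)}\E_{x_{1:T}\sim\nu_1\times\dots\times\nu_T}\left[\sup_{y_{1:T}}\left(\E_{\Acal}\sum_{t=1}^T\ind\{\hat y_t\ne y_t\}-\inf_{h\in\Hcal}\sum_{t=1}^T\ind\{h(x_t)\ne y_t\}\right)\right].
\]
The minimax regret, and its counterpart for iid instances from a known smooth distribution, are
\[
\Reg_\sigma(T):=\inf_{\Acal}\Reg^{\mu,\sigma}_{\Acal}(T,\Hcal),\qquad
\Riid_\sigma(T):=\sup_{\nu\in\Ball(\mu,\sigma)}\inf_{\Acal}\Reg^{\nu,1}_{\Acal}(T,\Hcal).
\]

\begin{definition}[Smoothed Bandit Learnability]
$\Hcal$ is smoothed online learnable under $\mu$ with bandit feedback if $\Reg_\sigma(T)=o(T)$ for every $\sigma>0$.
\end{definition}

Our upper bounds hold against a stronger opponent. A \emph{general adversary} produces instances $x_t$ and measurable loss functions $\ell_t:\Ycal\to[0,1]$, and the learner observes $\ell_t(\hat y_t)$. We impose only two conditions.
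\begin{itemize}
\item[(A1)] The law of $x_t$ given $x_{1:t-1}$ belongs to $\Ball(\mu,\sigma)$.
\item[(A2)] The learner's coins in round $t$ are independent of the triple formed by $x_{1:t}$, $\ell_{1:t}$ and its earlier coins.
\end{itemize}
Let $\Rgen_\sigma(T)$ be the minimax value of $\E[\sum_t\ell_t(\hat y_t)-\inf_{h\in\Hcal}\sum_t\ell_t(h(x_t))]$ against general adversaries. Adaptive smoothed adversaries satisfy (A1) and (A2), since $\Ball(\mu,\sigma)$ is closed under mixtures. So does an adversary that measurably selects near-worst labels after seeing $x_{1:T}$. Hence $\Riid_\sigma(T)\le\Reg_\sigma(T)\le\Rgen_\sigma(T)$.

\subsection{Shattering, Menus, and Complexity Measures}

A tuple $(x_i)_{i\in I}$, possibly with repetitions, is \emph{shattered} if there are sets $A_i\subseteq\Ycal$ such that $(\ind\{h(x_i)\in A_i\})_{i\in I}$ takes all $2^{|I|}$ values as $h$ ranges over $\Hcal$. This is the $\Psi$-shattering of \citet{bendavid1995}, with $\Psi$ the family of all maps $\Ycal\to\{0,1\}$. Let $\sh(x_{1:n})$ be the largest size of an index set $I\subseteq[n]$ for which $(x_i)_{i\in I}$ is shattered.

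\begin{definition}[Smoothed Shattering Dimension]
With $\sup\emptyset=0$, let
\[
\Sdim_\delta=\Sdim_\delta(\Hcal,\mu):=\sup\big\{k\ge1:\ \E_{x_{1:k}\sim\nu^k}[\sh(x_{1:k})]>k/2\ \text{ for some }\nu\in\Ball(\mu,\delta)\big\}.
\]
\end{definition}

For a finitely supported distribution $\pi$ on $\Hcal$, let $\tail_K(\pi,x):=\min_{|M|\le K}\prob_{h\sim\pi}[h(x)\notin M]$ be the mass outside the $K$ most likely labels at $x$. Ties between labels are broken using a fixed ordering of the support of $\pi$.

\begin{definition}[Menu Number]
$\Kdim_{\eps,\sigma}=\Kdim_{\eps,\sigma}(\Hcal,\mu)$ is the least $K\ge1$ such that $\E_{x\sim\nu}[\tail_K(\pi,x)]\le\eps$ for all $\nu\in\Ball(\mu,\sigma)$ and all finitely supported $\pi$. It is $\infty$ if there is no such $K$.
\end{definition}

Let $d_\mu(h,g)=\mu(\{h\ne g\})$ and $d_n(h,g)=\frac1n\sum_{i\le n}\ind\{h(x_i)\ne g(x_i)\}$. We write $\Ncal(\eps,\Hcal,d)$ for the least size of an $\eps$-cover of $\Hcal$ under $d$. The labels of an $\eps\sigma$-cover under $d_\mu$ form a valid menu, so
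\begin{equation}\label{eq:menucover}
\Kdim_{\eps,\sigma}\le\min\{|\Ycal|,\ \Ncal(\eps\sigma,\Hcal,d_\mu)\}.
\end{equation}
The UBEME property of \citet{raman2024smoothed} requires $\sup_n\sup_{\nu_{1:n}}\E[\Ncal(\eps,\Hcal,d_n)]<\infty$ for all $\eps$ and $\sigma$, where the $x_i\sim\nu_i\in\Ball(\mu,\sigma)$ are independent.

\section{The Smoothed Shattering Dimension Characterizes Learnability}\label{sec:main}

We begin with bounds on the minimax regret that hold for every class and base measure.

\begin{theorem}\label{thm:main}
For every $\Hcal$, $\mu$, $\sigma$, $\eps$ and $T$,
\begin{align}
\Riid_\sigma(T)&\ge\frac1{40}\min\left\{\eps T,\ \Sdim_{\eps\sigma}+\frac{\Kdim_{\eps,\sigma}}{\ln(e/\eps)}\right\}-1,\label{eq:lower}\\
\Rgen_\sigma(T)&\le C\left(\eps T+\sqrt{T\,\Kdim_{\eps,\sigma}\,(1+\Sdim_{\eps\sigma})\,\ln^3\frac{e}{\eps\sigma}}\right).\label{eq:upper}
\end{align}
\end{theorem}

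Both bounds use the same parameters at the same scale. We can therefore eliminate the parameters and compare the two problems directly.

\begin{corollary}[Smoothed is at Most Quadratically Harder than IID]\label{cor:square}
Let $L=\ln(e/(\eps\sigma))$, and suppose that $\Riid_\sigma(t)\le\eps t$ for some integer $t\ge1/\eps$. Then
\[
\Rgen_\sigma(T)\le C\eps T\qquad\text{for all}\quad T\ge\min\big\{t^2L^4,\ \ t\,|\Ycal|\,L^3/\eps\big\}.
\]
\end{corollary}

\begin{proof}
We may assume $\eps':=100\eps\le1$. Apply \eqref{eq:lower} at scale $\eps'$ and horizon $t$. The minimum there is at most $40(\eps t+1)\le80\eps t<\eps't$. Thus $1+\Sdim_{\eps'\sigma}\le81\eps t$ and $\Kdim_{\eps',\sigma}\le\min\{80\eps tL,|\Ycal|\}$. For the stated values of $T$, the square root in \eqref{eq:upper} at scale $\eps'$ is then at most $\eps'T$.
\end{proof}

The next corollary, proved in Appendix \ref{app:char}, is the characterization of learnability.

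\begin{corollary}[Characterization]\label{cor:char}
For every $(\Hcal,\mu)$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Sdim_\delta(\Hcal,\mu)<\infty$ for every $\delta>0$.
\item[(ii)] $\Rgen_\sigma(T)=o(T)$ for every $\sigma>0$.
\item[(iii)] $\Reg_\sigma(T)=o(T)$ for some $\sigma>0$.
\item[(iv)] $\inf_{\Acal}\E_{x_{1:T}\sim\mu^T}\big[\sup_{h\in\Hcal}\E_{\Acal}\sum_t\ind\{\hat y_t\ne h(x_t)\}\big]=o(T)$, where the labels are $y_t=h(x_t)$.
\item[(v)] $\E_{x_{1:n}\sim\mu^n}[\sh(x_{1:n})]=o(n)$.
\item[(vi)] $\lim_{M\to\infty}\limsup_{n\to\infty}\prob_{x_{1:n}\sim\mu^n}[\Ncal(\eps,\Hcal,d_n)>M]=0$ for every $\eps>0$.
\end{itemize}
UBEME implies these conditions, and it is equivalent to them when $|\Ycal|<\infty$.
\end{corollary}

For infinite $\Ycal$, UBEME is strictly stronger. Take $\mu$ uniform on $(0,1]$ and $\Hcal=\{x\mapsto\lfloor w/x\rfloor:w\in[0,1]\}$. Then $\Ncal(1/2,\Hcal,d_1)=\lfloor1/x_1\rfloor+1$ has infinite mean. On the other hand, $\Hcal$ has at most $1+n/\gamma$ restrictions to any $n$ points of $[\gamma,1]$. So $\E[\sh(x_{1:n})]\le\gamma n+\log_2(1+n/\gamma)$ for all $\gamma\in(0,1)$, and (v) holds.

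The proof of \eqref{eq:lower} uses labels that depend on future instances. If arbitrary losses are allowed and $\Ycal$ is countable, this is unnecessary. Appendix \ref{app:stochastic} shows that \eqref{eq:lower} then holds with iid pairs $(x_t,\ell_t)$. Condition (i) therefore also characterizes smoothed contextual bandits with countably many actions, with regret measured against the best policy in hindsight. In that setting, the benchmark in Corollary \ref{cor:square} can be taken to be fully stochastic.

We prove \eqref{eq:lower} now and \eqref{eq:upper} in Section \ref{sec:upper}.

\begin{proof}(of \eqref{eq:lower} in Theorem \ref{thm:main})

\noindent\textbf{Step 1: shattered points cause regret.} We claim that, for every learner and every $x_{1:T}$, some labels force expected regret at least $\sh(x_{1:T})/5$. Let $I$ be a largest shattered index set, let $d=|I|$, and let $h_b$ realize the pattern $b\in\{0,1\}^I$. Draw $b$ uniformly and put $y_t=h_b(x_t)$ for $t\in I$. For $t\notin I$, draw $y_t$ independently and uniformly from the set $\{h_{b'}(x_t):b'\in\{0,1\}^I\}$. In these latter rounds, the expected loss of the learner is at least that of $h_b$.

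Fix the learner's coins and the labels outside $I$, and let $F\subseteq I$ be the set of rounds in $I$ where the learner errs. The set $F$ determines all feedback, and hence all predictions. A correct prediction in round $t\in I$ determines $b_t$. So at most $2^{|F|}$ patterns lead to a given $F$, and
\[
\E\big[4^{-|F|}\big]\le2^{-d}\sum_{F\subseteq I}2^{-|F|}=(3/4)^d.
\]
Jensen's inequality gives $\E|F|\ge d\log_4(4/3)\ge d/5$, which proves the claim.

\noindent\textbf{Step 2: smooth samples contain many shattered points.} We claim that
\begin{equation}\label{eq:dilute}
\sup_{\nu'\in\Ball(\mu,\sigma)}\E_{x_{1:T}\sim(\nu')^T}[\sh(x_{1:T})]\ge\tfrac14\min\{\eps T,\Sdim_{\eps\sigma}\}.
\end{equation}
Let $\nu\in\Ball(\mu,\eps\sigma)$ and $k$ satisfy $\E_{\nu^k}[\sh]>k/2$. For $j\le k$, intersecting a largest shattered index set with a random $j$-subset of $[k]$ gives $\E_{\nu^j}[\sh]\ge j/2$. Hence $\E_{\nu^j}[\sh]\ge\frac12\min\{j,k\}$ for every $j$. Complete $\eps\nu$ to some $\nu'\in\Ball(\mu,\sigma)$. A sample of size $T$ from $\nu'$ contains $G\sim\mathrm{Bin}(T,\eps)$ independent draws from $\nu$. Since
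\[
\E\min\{G,k\}\ge k\,\E\big[1-(1-1/k)^G\big]\ge k\big(1-e^{-\eps T/k}\big)\ge\tfrac12\min\{\eps T,k\},
\]
we obtain \eqref{eq:dilute}. Together with Step 1, this gives
\begin{equation}\label{eq:lowerS}
\Riid_\sigma(T)\ge\tfrac1{20}\min\{\eps T,\Sdim_{\eps\sigma}\}.
\end{equation}

\noindent\textbf{Step 3: rare labels cause regret.} Let $K$ be an integer with $8\ln(e/\eps)\le K<\Kdim_{\eps,\sigma}$. There are $\pi$ and $\nu\in\Ball(\mu,\sigma)$ for which the numbers $\tau_j:=\E_{x\sim\nu}[\tail_j(\pi,x)]$ satisfy $\tau_0=1$ and $\tau_K>\eps$. So some $j<K$ has $\tau_{j+1}\ge\eps^{1/K}\tau_j$. Let $p(x)$ be the probability of the $(j+1)$-th most likely label at $x$. Then
\[
\E_{x\sim\nu}[p(x)]=\tau_j-\tau_{j+1}\le\tau_j\ln(1/\eps)/K.
\]
Call $x$ \emph{rare for $h$} if $h(x)$ is not among the $j$ most likely labels at $x$, and let $r_h$ be the $\nu$-measure of such $x$. Note that $\E_{h\sim\pi}[r_h]=\tau_j>\eps$. Put $\alpha=\eps/2$ and define the distribution
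\[
\pi'(h)=\pi(h)\,r_h\ind\{r_h\ge\alpha\}/W,\qquad\text{whose normalizer satisfies }W\ge\tau_j-\alpha\ge\tau_j/2.
\]

Draw $h\sim\pi'$ and $x_{1:T}\sim\nu^T$. Round $t$ is \emph{active} if $x_t$ is rare for $h$ and an independent coin of bias $\alpha/r_h$ lands heads. Given any $h$, the rounds are active independently with probability $\alpha$. Let $u_t$ be drawn afresh, uniformly from the union of $\{g(x_t):g\in\operatorname{supp}\pi\}$ with a fixed set of $K$ labels. Such a set exists by \eqref{eq:menucover}. The adversary sets $y_t=h(x_t)$ in active rounds and $y_t=u_t$ otherwise. The expected regret against $h$ from inactive rounds is nonnegative, and $h$ makes no mistakes in active rounds.

Let $\hat y^0_t$ be the predictions that the learner would make, with the same coins, if the labels were $u_{1:T}$. Let $E_t$ be the event that $t$ is active and $\hat y^0_t\in\{h(x_t),u_t\}$. The pair $(x_t,\hat y^0_t)$ is independent of $h$, and $u_t$ is uniform on at least $K$ labels given everything else in round $t$. Therefore
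\[
\prob[E_t]\le\frac{\alpha}{W}\,\E_{x\sim\nu}[p(x)]+\frac{\alpha}{K}\le\alpha\beta,\qquad\text{where }\beta:=\frac{2\ln(e/\eps)}{K}\le\frac14.
\]
If none of $E_1,\dots,E_{t-1}$ occurs, then both runs have received the same feedback, so $\hat y_t=\hat y^0_t$. Whether $t$ is active is independent of these events. Hence round $t$ is active and the learner errs with probability at least $\alpha(1-(t-1)\alpha\beta)-\alpha\beta$. This is at least $\alpha/2$ when $t-1\le1/(4\alpha\beta)$. The regret is therefore at least $\min\{\eps T/4,\ K/(16\ln(e/\eps))\}$. Taking the supremum over $K$ gives
\begin{equation}\label{eq:lowerK}
\Riid_\sigma(T)\ge\tfrac1{20}\min\{\eps T,\ \Kdim_{\eps,\sigma}/\ln(e/\eps)\}-1.
\end{equation}
If no admissible $K$ exists, the right side is negative and \eqref{eq:lowerK} follows from \eqref{eq:lowerS}. Averaging \eqref{eq:lowerS} and \eqref{eq:lowerK} proves \eqref{eq:lower}.
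\end{proof}

\section{From IID Samples to Smoothed Streams}\label{sec:upper}

In this section, we prove the upper bound. A smoothed stream can be embedded in a longer iid sample from $\mu$ \citep{haghtalab2024}. The difficulty is that the adversary influences which subsample is used, whereas $\Sdim_\delta$ only describes samples that are themselves iid. The next lemma closes this gap.

Call a property of finite tuples \emph{hereditary} if it is universally measurable, holds for the empty tuple, and is preserved by permuting or deleting entries. Its \emph{configuration function} $q(x_{1:n})$ is the largest length of a subtuple with the property. Changing one entry changes $q$ by at most one. The function $\sh$ is an example.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Let $q$ be a configuration function, $k\ge1$, and $L=\ln(e/\delta)$. Suppose that $\E_{\nu^k}[q]\le3k/4$ for every $\nu\in\Ball(\mu,\delta)$. Then
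\[
\E_{\mu^n}[q]\le5\delta n\qquad\text{for every }n\ge10^4\,kL^2/\delta.
\]
\end{lemma}

\begin{proof}
Let $Z\sim\mu^n$ and $m=\lceil4\delta n\rceil$. It suffices to show that $\prob[q(Z)\ge m]<\delta$. Suppose otherwise, and write $\prob'$ and $\E'$ for probability and expectation conditioned on $q(Z)\ge m$. Take the lexicographically first $m$-set of indices whose entries have the property. List these entries in uniformly random order as $X_1,\dots,X_m$. This sequence is exchangeable. We will show that, after conditioning on a short prefix, its next $k$ entries are close to an iid sample from a $\delta$-smooth distribution.

Put $r=\lceil150L\rceil$ and $J=rk\le151kL$. Then $u:=\delta n/J\ge66L$, and in particular $2J\le m/2$.

\noindent\textbf{Step 1: conditioning makes the sequence nearly iid.} For $i\le m/2$ and Borel $V\subseteq\Xcal^i$, summing over ordered $i$-tuples of distinct indices gives
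\[
\prob'[X_{1:i}\in V]\le\frac{n^i\,\mu^i(V)}{\delta\,(m/2)^i}\le\delta^{-(i+1)}\mu^i(V).
\]
For $i<2J$, let $\nu_i$ be the law of $X_{i+1}$ given $X_{1:i}$, and let $a_i=\E'[\KL(\nu_i\|\mu)]\ge0$. By exchangeability and convexity of relative entropy, $a_i$ is nondecreasing in $i$. The chain rule and the last display give $\sum_{i<2J}a_i\le(2J+1)L$, so $a_J\le3L$. Hence there is $j\in\{0,k,\dots,(r-1)k\}$ with $a_{j+k}-a_j\le3L/r\le1/50$.

Let $P$ be the law of $X_{j+1:j+k}$ given $X_{1:j}$. All its marginals equal $\nu_j$, so
\[
\E'[\KL(P\|\nu_j^k)]=\E'\big[\KL(P\|\mu^k)-k\KL(\nu_j\|\mu)\big]=\sum_{i=0}^{k-1}(a_{j+i}-a_j)\le k/50.
\]
By heredity, $q=k$ almost surely under $P$. Lemma \ref{lem:marton} and Jensen's inequality now give
\begin{equation}\label{eq:nearlyiid}
\E'\big[\E_{\nu_j^k}[q]\big]\ge k-\sqrt{\tfrac k2\cdot\tfrac k{50}}=0.9k.
\end{equation}

\noindent\textbf{Step 2: the conditional law is nearly smooth.} Let $f$ be a symmetric density of $X_{1:j+1}$ with respect to $\mu^{j+1}$. For $z\in\Xcal^j$, define
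\[
A(z)=\Big\{x:\ \delta f(z,x)>\int f(z,x')\,d\mu(x')\Big\}.
\]
This set does not depend on the order of the entries of $z$. The set $A:=A(X_{1:j})$ is where $d\nu_j/d\mu$ exceeds $1/\delta$, so the mass of $\nu_j$ above the cap $\mu/\delta$ is $\xi:=\nu_j(A)-\mu(A)/\delta$.

For a fixed $j$-set $F\subseteq[n]$, let $U_F$ count the indices $i\notin F$ with $Z_i\in A(Z_F)$. Under the unconditioned law, $U_F$ is binomial given $Z_F$. Thus $\E[2^{U_F}e^{-n\mu(A(Z_F))}]\le1$. Let $U$ be the count for the index set of $X_{1:j}$. Summing over $F$ gives $\E'[2^Ue^{-n\mu(A)}]\le\binom nj/\delta$, and by Jensen's inequality,
\[
(\ln2)\,\E'[U]\le n\,\E'[\mu(A)]+J\ln(en/J)+L.
\]
The entry $X_{j+1}$ is chosen uniformly among $m-j$ of the remaining indices, so $\E'[\nu_j(A)]=\prob'[X_{j+1}\in A]\le\E'[U]/(m-j)$. Since $(m-j)\ln2\ge\delta n$ and $\ln(en/J)=L+\ln u$, we obtain
\[
\E'[\xi]\le\frac{J\ln(en/J)+L}{\delta n}\le\frac{2L+\ln u}{u}\le\frac{2+\ln66}{66}<0.1.
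\]

Finally, complete $\min\{\nu_j,\mu/\delta\}$ to some $\tilde\nu\in\Ball(\mu,\delta)$. Its total variation distance from $\nu_j$ is at most $\xi$. Coupling coordinate by coordinate gives $\E_{\nu_j^k}[q]\le\E_{\tilde\nu^k}[q]+k\xi\le3k/4+k\xi$. The left side of \eqref{eq:nearlyiid} is therefore at most $0.85k$, a contradiction.
\end{proof}

We now use Lemma \ref{lem:transfer} to obtain a cover that is small and is also accurate on samples.

\begin{lemma}[Finite Dimension $\implies$ Small Uniform Cover]\label{lem:cover}
Let $\delta\le1/800$, $k=1+\Sdim_\delta<\infty$, and $L=\ln(e/\delta)$.
\begin{itemize}
\item[(i)] $\Hcal$ has an $80\delta$-cover $\Gcal\subseteq\Hcal$ under $d_\mu$ with $\ln|\Gcal|\le CkL^3$.
\item[(ii)] For $g\in\Hcal$, define
\[
q_g(x_{1:n})=\max\Big\{\sum_{i=1}^n\ind\{h(x_i)\ne g(x_i)\}\ :\ h\in\Hcal,\ d_\mu(h,g)\le80\delta\Big\}.
\]
Then $\E_{\mu^n}[q_g]\le4000\,\delta n$ for every $n\ge n_0:=\lceil CkL^2/\delta\rceil$.
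\end{itemize}
\end{lemma}

\begin{proof}
By the choice of $k$, we have $\E_{\nu^k}[\sh]\le k/2$ for all $\nu\in\Ball(\mu,\delta)$.

\noindent\textbf{Proof of (i).} We hash the labels to bits, and then bound a packing by counting the possible outputs of a learner, as in \citet{benedek1991} and \citet{haussler1995}. Let $h_1,\dots,h_N\in\Hcal$ have pairwise $d_\mu$-distances greater than $80\delta$. Equip $\Xcal\times\{0,1\}^N$ with the product $\tilde\mu$ of $\mu$ and the uniform measure. Define
\[
f_i(x,b)=b_{\min\{j\,:\,h_j(x)=h_i(x)\}},\qquad i\in[N].
\]
For $i\ne j$, we have $d_{\tilde\mu}(f_i,f_j)=\frac12d_\mu(h_i,h_j)>40\delta$. For fixed $(x,b)$, the bit $f_i(x,b)$ depends on $i$ only through $h_i(x)$. So the VC dimension of $\{f_1,\dots,f_N\}$ on a sample $(x_s,b_s)_{s\le n}$ is at most $\sh(x_{1:n})$.

Take $n=\lceil10^4kL^2/\delta\rceil$, so that $\E_{\mu^n}[\sh]\le5\delta n$ by Lemma \ref{lem:transfer}. Draw $n$ points from $\tilde\mu$. Let $\hat f_i$ be the output of the rule in Lemma \ref{lem:oig} on the first $n-1$ points, labeled by $f_i$. By Markov's inequality, each of the events $d_{\tilde\mu}(\hat f_i,f_i)>20\delta$ and $\sh(x_{1:n})>20\delta n$ has probability at most $1/4$. Hence there is a sample with $\sh(x_{1:n})\le20\delta n$ on which at least $N/2$ indices satisfy $d_{\tilde\mu}(\hat f_i,f_i)\le20\delta$.

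Two such indices cannot label the sample identically, since they would then share the same $\hat f_i$ and be at distance at most $40\delta$. Lemma \ref{lem:sauer} gives $N/2\le(e/(20\delta))^{20\delta n}$, so $\ln N\le CkL^3$. A maximal packing is the required cover.

\noindent\textbf{Proof of (ii).} The function $q_g$ is the configuration function of the property that some $h$ within distance $80\delta$ of $g$ disagrees with $g$ on every entry. We verify the hypothesis of Lemma \ref{lem:transfer} for $q_g$ at smoothness $800\delta$.

Fix $\nu\in\Ball(\mu,800\delta)$. Then $\Ball(\nu,1/100)\subseteq\Ball(\mu,\delta)$. Apply Lemma \ref{lem:transfer} to $\sh$ with base measure $\nu$ and smoothness $1/100$. For $k'=4\cdot10^7k$, it gives $\E_{\nu^{k'}}[\sh]\le k'/20$.

Each set $\{h\ne g\}$ with $d_\mu(h,g)\le80\delta$ has $\nu$-measure at most $1/10$. On a sample $x_{1:k'}$, these sets have VC dimension at most $\sh(x_{1:k'})$. By Lemma \ref{lem:sauer}, the logarithm of the number of their traces is at most $\phi(\sh(x_{1:k'}))$, where $\phi(d)=d\ln(ek'/d)$ is concave and increasing on $[0,k']$. Lemma \ref{lem:massart} and Jensen's inequality give
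\[
\E_{\nu^{k'}}[q_g]\le\frac{k'}{10}+\sqrt{2k'\phi(k'/20)}=\left(\frac1{10}+\sqrt{\frac{\ln(20e)}{10}}\right)k'\le\frac{3k'}4.
\]
Applying Lemma \ref{lem:transfer} to $q_g$, with parameters $800\delta$ and $k'$, completes the proof.
\end{proof}

Running an experts algorithm on a cover is the approach of \citet{haghtalab2018}. Under bandit feedback, however, the cover $\Gcal$ may suggest as many as $|\Gcal|$ different labels in a round. The menus in the next proof reduce this number to $\Kdim_{\eps,\sigma}$, without knowledge of the adversary's distributions.

\begin{proof}(of \eqref{eq:upper} in Theorem \ref{thm:main})
Put $\delta=\eps\sigma$, $k=1+\Sdim_\delta$, $K=\Kdim_{\eps,\sigma}$ and $L=\ln(e/\delta)$. Since regret is at most $T$, we may assume that $\eps\le1/800$, $K<\infty$ and $kL^3\le T$. Let $\Gcal$ be the cover from Lemma \ref{lem:cover}, and let $N=|\Gcal|$. In round $t$, the learner does the following.
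\begin{enumerate}
\item It computes the number of past \emph{misses} $m_t(g)=\sum_{s<t}\ind\{g(x_s)\notin M_s\}$ of each $g\in\Gcal$, and forms the distribution $\pi_t(g)\propto2^{m_t(g)}$.
\item It lets the menu $M_t$ consist of the $K$ most likely values of $g(x_t)$ for $g\sim\pi_t$, or all values if there are fewer.
\item Expert $g$ advises $a_t(g)=g(x_t)$ if this label is in $M_t$, and advises the most likely label otherwise. The learner predicts by applying the algorithm of Lemma \ref{lem:exp4} to this advice.
\end{enumerate}
Losses lie in $[0,1]$, and every $h\in\Hcal$ is within distance $80\delta$ of some $g\in\Gcal$. So the regret is at most
\begin{equation}\label{eq:split}
\left(\sum_{t=1}^T\ell_t(\hat y_t)-\min_{g\in\Gcal}\sum_{t=1}^T\ell_t(a_t(g))\right)+\max_{g\in\Gcal}m_{T+1}(g)+\max_{g\in\Gcal}q_g(x_{1:T}).
\end{equation}
By Lemma \ref{lem:exp4}, the first term has expectation at most $4\sqrt{KT\ln N}$.

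For the second term, let $W_t=\sum_g2^{m_t(g)}$. Then $W_1=N$ and $W_{t+1}=W_t(1+\tail_K(\pi_t,x_t))$. The distribution $\pi_t$ is a function of $x_{1:t-1}$ alone. Condition (A1) and the definition of $K$ thus give $\E[\tail_K(\pi_t,x_t)]\le\eps$, however the losses are chosen. Therefore
\[
\E\big[\max_gm_{T+1}(g)\big]\le\E[\log_2W_{T+1}]\le(\ln N+\eps T)/\ln2.
\]

For the third term, we generate $x_{1:T}$ by rejection sampling from an iid sequence $Z_1,Z_2,\ldots\sim\mu$. Let $p_t\le1/\sigma$ be the conditional density of $x_t$ given $x_{1:t-1}$. Having generated $x_{1:t-1}$, accept the next unused $Z_i$ as $x_t$ with probability $\sigma p_t(Z_i)$. For $t>T$, continue with $p_t=1$. Each $Z_i$ is accepted with probability $\sigma$ given the earlier steps. So the number $G$ of acceptances among the first $\lceil T/\sigma\rceil$ points is binomial with mean in $[T,2T]$, and $\E[(T-G)_+]\le\sqrt{2T}$.

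Let $n=\lceil T/\sigma\rceil+n_0$. Then $q_g(x_{1:T})\le q_g(Z_{1:n})+(T-G)_+$ for every $g$. Lemma \ref{lem:blm} with $\lambda=1$ and Lemma \ref{lem:cover}(ii) give
\[
\E\big[\max_gq_g(Z_{1:n})\big]\le\ln\sum_{g\in\Gcal}\E\big[e^{q_g(Z_{1:n})}\big]\le\ln N+8000\,\delta n\le C(\eps T+kL^3).
\]
Adding the three bounds, and using $\ln N\le CkL^3$ and $kL^3\le\sqrt{TkL^3}$, proves \eqref{eq:upper}.
\end{proof}

\section{The Quadratic Gap is Unavoidable}\label{sec:tight}

The lower bound in Theorem \ref{thm:main} involves a sum, while the upper bound involves a product. Here we show that a smoothed adversary can force the product even though every iid problem costs only about the sum.

\begin{theorem}\label{thm:tight}
For every integer $D\ge4$, there are a finite class $\Hcal$ with $|\Ycal|=D+1$ and a base measure $\mu$ such that, for $\sigma=D^{-4}$:
\begin{itemize}
\item[(i)] $\Riid_\sigma(T)\le C\big(T/D+\sqrt{TD\ln D}\big)$ for every $T$.
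\item[(ii)] $\Reg_\sigma(T)\ge T/3$ for $T=D^2$.
\end{itemize}
\end{theorem}

For fixed $\eps$ and large $D$, part (i) gives the hypothesis of Corollary \ref{cor:square} with $t=O(D\ln D/\eps^2)$, while $\ln(1/\sigma)=4\ln D$. By part (ii), $t^2$ cannot be replaced in that corollary by $t^{2-\gamma}$ for any $\gamma>0$. This remains true if we allow any extra factor depending on $\eps$ and any power of $\ln(1/\sigma)$.

\begin{proof}(of Theorem \ref{thm:tight})
Let $V$ be the set of strings over $[D]$ of length less than $D$, viewed as the internal nodes of a $D$-ary tree. Let $\Xcal=\{0,1\}^V$. Under $\mu$, the coordinates $x[v]$ are independent and equal $1$ with probability $\sigma$. Let $\Ycal=\{0,1,\dots,D\}$. For $\theta\in[D]^D$, write $\theta_{<j}$ and $\theta_{\le j}$ for its prefixes, and define
\[
h_\theta(x)=\begin{cases}\theta_j&\text{if $j$ is the least index in $[D]$ with }x[\theta_{<j}]=1,\\0&\text{if there is no such index.}\end{cases}
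\]
Let $\Hcal=\{h_\theta:\theta\in[D]^D\}$.

\noindent\textbf{Proof of (i).} Fix $\nu\in\Ball(\mu,\sigma)$, and call $v$ \emph{heavy} if $\nu(x[v]=1)\ge D^{-2}$. Since $\mu$ is a product measure, the relative entropies of the coordinate marginals sum to at most $\KL(\nu\|\mu)\le4\ln D$. By Pinsker's inequality, each heavy node contributes at least $2(D^{-2}-D^{-4})^2\ge D^{-4}$. So there are at most $4D^5$ heavy nodes.

Group the strings $\theta$ by the prefix $\theta_{\le j}$, where $j$ is the largest index for which $\theta_{<j}$ is heavy. Use the empty prefix if there is no such index. There are at most $5D^6$ groups. Two hypotheses in one group can disagree at $x$ only if $x[v]=1$ for a non-heavy node $v$ on one of their two paths. This event has $\nu$-probability at most $2/D$.

Choose one representative from each group. Let $G_\theta$ be the number of rounds in which $h_\theta$ disagrees with its representative. This variable is binomial with mean at most $2T/D$, so
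\[
\E\big[\max_\theta G_\theta\big]\le\ln\sum_\theta\E\big[e^{G_\theta}\big]\le D\ln D+4T/D.
\]
Running the algorithm of Lemma \ref{lem:exp4} on the representatives gives regret at most
\[
4\sqrt{(D+1)T\ln(5D^6)}+D\ln D+4T/D.
\]
This proves (i) for $T\ge D\ln D$. For smaller $T$, the claim is trivial.

\noindent\textbf{Proof of (ii).} Draw $\theta$ uniformly and split the game into $D$ phases of $D$ rounds. In phase $j$, draw the instances independently from $\mu(\,\cdot\mid x[\theta_{<j}]=1)\in\Ball(\mu,\sigma)$, and give them the label $\theta_j$. In each round, $h_\theta$ errs with probability at most $D\sigma$. Its expected total loss is thus at most $1/D$.

The label $\theta_j$ is uniform and independent of all earlier phases and of the instances in phase $j$. Until it guesses $\theta_j$, the learner receives only negative feedback in this phase. Its first $s$ guesses are therefore all wrong with probability at least $1-s/D$. Summing over $s\in[D]$, it makes at least $(D-1)/2$ mistakes per phase in expectation. So for every learner, some $\theta$ forces regret at least $D(D-1)/2-1/D\ge D^2/3$.
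\end{proof}

\section{Discussion}

We characterized smoothed online learnability under bandit feedback for every pair $(\Hcal,\mu)$ and arbitrary label spaces. Learnability does not depend on the value of $\sigma$, on adaptivity, or on whether the losses are zero-one or arbitrary. Up to logarithmic factors, the smoothed problem takes at most quadratically longer than the hardest iid problem that it contains, and this exponent is optimal.

Our results do not cover full information with infinitely many labels. There, the constant functions are learnable although $\Sdim_\delta=\infty$. Our learner also uses knowledge of $\mu$ and is not computationally efficient. Finally, Theorem \ref{thm:tight} shows that the iid regrets alone cannot determine the smoothed learning time up to logarithmic factors. This leaves the following question.
\begin{center}
Is there a complexity measure of $(\Hcal,\mu,\sigma)$ that determines, up to logarithmic factors, the number of rounds needed under bandit feedback?
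\end{center}

\appendix

\section{Helper Lemmas}

All results in this appendix are known.

\begin{lemma}[\citealp{marton1986}]\label{lem:marton}
Let $Q$ be a product probability measure on $\Xcal^k$, and let $P$ be any probability measure on $\Xcal^k$. If $q$ changes by at most one when one coordinate changes, then $\E_P[q]-\E_Q[q]\le\sqrt{\frac k2\KL(P\|Q)}$.
\end{lemma}

\begin{lemma}[\citealp{boucheron2000}]\label{lem:blm}
If $q$ is a configuration function of independent random variables, then $\ln\E[e^{\lambda q}]\le(e^\lambda-1)\E[q]$ for every $\lambda\ge0$.
\end{lemma}

\begin{lemma}[One-Inclusion Graph Rule, \citealp{haussler1994}]\label{lem:oig}
For every finite class $\Fcal$ of binary functions and every $n$, there is a rule that maps $n-1$ labeled points to a binary function $\hat f$ and has the following guarantee. If $z_{1:n}\sim P^n$ and the first $n-1$ points are labeled by $f\in\Fcal$, then $\E[d_P(\hat f,f)]\le\E[\VC(\Fcal|_{z_{1:n}})]/n$.
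\end{lemma}

\begin{lemma}[Sauer--Shelah]\label{lem:sauer}
For real $d\in[0,n]$, a binary class of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ni\le(en/d)^d$ traces on $n$ points. For $d=0$, the bound is read as $1$.
\end{lemma}

\begin{lemma}[Symmetrization and Massart's Lemma]\label{lem:massart}
Let $\Fcal$ be a class of binary functions, and let $\Pi$ be the number of its traces on $x_{1:n}\sim\nu^n$. Then $\E[\sup_{f}\sum_{i}f(x_i)]\le n\sup_f\E_\nu[f]+\E[\sqrt{2n\ln\Pi}]$.
\end{lemma}

The last lemma is the guarantee of EXP4 \citep{auer2002} with the implicit exploration of \citet{neu2015}. We include the proof to show that (A2) is all it needs.

\begin{lemma}\label{lem:exp4}
Suppose that $N$ experts give advice $a_t(g)\in\Ycal$ determined by $x_{1:t}$, with at most $K$ distinct values in each round. There is a bandit learner that, under (A2), satisfies
\[
\E\Big[\sum_{t=1}^T\ell_t(\hat y_t)-\min_g\sum_{t=1}^T\ell_t(a_t(g))\Big]\le4\sqrt{KT\ln N}.
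\]
\end{lemma}

\begin{proof}
Assume $N\ge2$ and let $\eta=\sqrt{\ln N/(KT)}$. Follow expert $g$ with probability $w_t(g)\propto\exp(-\eta\sum_{s<t}\tilde\ell_s(g))$. Here
\[
\tilde\ell_t(g)=\frac{\ell_t(\hat y_t)\,\ind\{a_t(g)=\hat y_t\}}{p_t(\hat y_t)+\eta},
\]
and $p_t$ is the resulting conditional law of $\hat y_t$. We have $\langle w_t,\tilde\ell_t\rangle\ge\ell_t(\hat y_t)-\eta/p_t(\hat y_t)$ and $\langle w_t,\tilde\ell_t^2\rangle\le1/p_t(\hat y_t)$. The second-order bound for exponential weights therefore gives, for every $g$,
\[
\sum_t\ell_t(\hat y_t)\le\sum_t\tilde\ell_t(g)+\frac{\ln N}{\eta}+\frac{3\eta}2\sum_t\frac1{p_t(\hat y_t)}.
\]
By (A2), $\E[1/p_t(\hat y_t)]\le K$. Now write $\ell=\ell_t(a_t(g))$ and $p=p_t(a_t(g))$. Since $z/(1+z)\le\ln(1+z)$, we have $\exp(\eta\ell/(p+\eta))\le1+\eta\ell/p$. Given the past and $(x_t,\ell_t)$, the mean of $\exp(\eta\tilde\ell_t(g))$ is thus at most $1+\eta\ell\le e^{\eta\ell}$. Multiplying over $t$ and summing over $g$ gives $\E[\max_g\sum_t(\tilde\ell_t(g)-\ell_t(a_t(g)))]\le(\ln N)/\eta$. The regret is at most $2(\ln N)/\eta+3\eta KT/2\le4\sqrt{KT\ln N}$.
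\end{proof}

\section{Proof of Corollary \ref{cor:char}}\label{app:char}

\begin{proof}
\textbf{(i)$\implies$(ii)$\implies$(iii)$\implies$(iv).} Under (i), Lemma \ref{lem:cover}(i) and \eqref{eq:menucover} show that every $\Kdim_{\eps,\sigma}$ is finite. Then \eqref{eq:upper} gives $\limsup_T\Rgen_\sigma(T)/T\le C\eps$ for every $\eps$. The other two implications only restrict the adversary.

\noindent\textbf{(iv)$\implies$(v).} Repeat Step 1 of the proof of \eqref{eq:lower}, now with $y_t=h_b(x_t)$ in every round. Let $F\subseteq[T]$ be the set of all mistakes. For fixed coins, at most $2^{|F|}$ patterns again lead to a given $F$. Hence $\E[\lambda^{|F|}]\le2^{-d}(1+2\lambda)^T$ for $\lambda\in(0,1)$, and Jensen's inequality gives
\[
\sh(x_{1:T})\ln2\le\ln(1/\lambda)\,\E|F|+2\lambda T.
\]
Average over $x_{1:T}\sim\mu^T$ and divide by $T$. Letting $T\to\infty$ and then $\lambda\to0$ proves (v).

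\noindent\textbf{(v)$\implies$(i).} Apply \eqref{eq:dilute} with $\sigma=1$ and $\eps=\delta$.

\noindent\textbf{(i)$\implies$(vi).} Let $\Gcal$ be the cover from Lemma \ref{lem:cover}, and let $N=|\Gcal|$. If $\max_gq_g(x_{1:n})\le\eps n$, then $\Gcal$ is an $\eps$-cover under $d_n$. For $n\ge n_0$ and $\lambda\ge0$, Lemma \ref{lem:blm} and a union bound give
\begin{equation}\label{eq:tail}
\prob_{\mu^n}\big[\Ncal(\eps,\Hcal,d_n)>N\big]\le N\exp\big((4000\,\delta e^\lambda-\lambda\eps)n\big).
\end{equation}
With $\lambda=1$ and $\delta$ small enough, the right side tends to zero.

\noindent\textbf{(vi)$\implies$(v).} Consider a largest shattered subtuple of $x_{1:n}$ and hypotheses realizing all its patterns. Two hypotheses at $d_n$-distance at most $\eps$ have patterns that differ in at most $\eps n$ places. Hence
\[
2^{\sh(x_{1:n})}\le\Ncal(\eps,\Hcal,d_n)\,(e/\eps)^{\eps n}.
\]
Since $\sh(x_{1:n})\le n$, condition (vi) gives $\limsup_n\E[\sh(x_{1:n})]/n\le\eps\log_2(e/\eps)$ for every $\eps$.

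\noindent\textbf{UBEME.} UBEME implies (vi) by Markov's inequality. Conversely, assume (i) and $|\Ycal|<\infty$, and fix $\eps$ and $\sigma$. In \eqref{eq:tail}, take $\lambda=(1+\ln(|\Ycal|/\sigma))/\eps$ and $\delta=e^{-\lambda}/4000$. The right side becomes $N(\sigma/|\Ycal|)^n$. A product of $n$ measures from $\Ball(\mu,\sigma)$ is at most $\sigma^{-n}\mu^n$, and $\Ncal(\eps,\Hcal,d_n)\le|\Ycal|^n$ always holds. So $\E[\Ncal(\eps,\Hcal,d_n)]$ is at most $2N$ for $n\ge n_0$, and at most $|\Ycal|^{n_0}$ for smaller $n$.
\end{proof}

\section{A Lower Bound with Stochastic Losses}\label{app:stochastic}

\begin{lemma}\label{lem:stochastic}
Let $\Ycal$ be countable. Then \eqref{eq:lower} remains true when $\Riid_\sigma(T)$ is replaced by
\[
\sup_{\nu\in\Ball(\mu,\sigma)}\ \inf_{\Acal}\ \sup_{P}\ \E\Big[\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{h\in\Hcal}\sum_{t=1}^T\ell_t(h(x_t))\Big],
\]
where the pairs $(x_t,\ell_t)$ are iid from a law $P$ on $\Xcal\times[0,1]^{\Ycal}$ with first marginal $\nu$.
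\end{lemma}

\begin{proof}
Given $h$, the stream in Step 3 of the proof of \eqref{eq:lower} is already iid. So it suffices to replace Step 1. Let the gains $\gamma_t(y)=1-\ell_t(y)$ be independent fair bits, independent of the instances. Every learner has expected total gain $T/2$. Fix $x_{1:T}$, and take $I$, $d$ and $(h_b)$ as in Step 1. We show by a contraction argument that $\E[\max_b\sum_t\gamma_t(h_b(x_t))]\ge T/2+d/4$.

By Jensen's inequality, we may replace the gains outside $I$ by $1/2$. For $t\in I$, any reals $(v_b)$, and a fresh fair bit $\zeta_t$, we claim that
\[
\E\max_b\big[v_b+\gamma_t(h_b(x_t))\big]\ge\E\max_b\big[v_b+\tfrac14+\tfrac12\ind\{b_t=\zeta_t\}\big].
\]
Let $b$ and $b'$ attain the maximum on the right for $\zeta_t=0$ and $\zeta_t=1$, respectively, and put $\bar v=(v_b+v_{b'})/2$. If $b_t=0$ and $b'_t=1$, the right side equals $\bar v+3/4$. In this case $h_b(x_t)\ne h_{b'}(x_t)$, so the two gains are independent. Choosing the pattern with the larger gain, with ties broken fairly, shows that the left side is at least $\bar v+3/4$. In every other case, the right side is at most $\bar v+1/2$ and the left side is at least this much.

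Apply the claim to each $t\in I$ in turn, conditioning on the other rounds. Finally, choose $b=(\zeta_t)_{t\in I}$. The expected maximum gain is at least $(T-d)/2+3d/4=T/2+d/4$.
\end{proof}

\end{document}
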